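\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Khasminskii-Type and LaSalle-Type Theorems Beyond the Dominance Condition for Evolution Equations with Superlinear Delayed Noise}
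\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Khasminskii-type and LaSalle-type criteria for boundedness and stability of highly nonlinear stochastic delay equations require the ratio $\kappa$ of the delayed superlinear term to the dissipation to be at most $1$. For coefficients of power growth and delayed noise that is nondegenerate in one direction, we prove that ultimate boundedness persists for $\kappa\le1+\eps$, with a non-explicit $\eps>0$ independent of the delay. For the cubic heat equation on an interval with noise $\sigma u^2(t-\tau)\,dB$, where $\kappa=\sigma^2/2$, we prove global almost sure exponential stability on a range of $\sigma^2$ extending strictly beyond $2$. For $\sigma^2>50$, large solutions escape to infinity with high probability. In a class of equations with radial nonlinearities, $\kappa\le1$ is never necessary for almost sure stability when the dissipation is a power. It is necessary and sufficient when the ratio of the dissipation to every power is eventually nondecreasing.
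\end{abstract}

\section{Introduction}

When the intensity of the noise in a dissipative system is set by an earlier state, the energy dissipated during one delay period is returned during the next. Stability then depends on how much of this feedback the system can absorb. A basic example is
\begin{equation}\label{heat}
\begin{cases}
du(t,\xi)=[u_{\xi\xi}(t,\xi)-u^3(t,\xi)]\,dt+\sigma u^2(t-\tau,\xi)\,dB(t),& t\ge0,\ \xi\in(0,\pi),\\
u(t,0)=u(t,\pi)=0,
\end{cases}
\end{equation}
where $B$ is a real Brownian motion and $\tau>0$. Apart from a lower-order drift term, the case $\sigma=1$ is Example 3.1 of Bao, Mao and Yuan \cite{BMY}. We shall also study the radial equation
\begin{equation}\label{rad}
dx(t)=\Big[Ax(t)-\tfrac12w_0(|x(t)|^2)x(t)\Big]dt+\sqrt{\kappa\,w(|x(t-\tau)|^2)}\,dB(t),\qquad w(r)=rw_0(r),
\end{equation}
in a Hilbert space, which may be $\R$; see Assumption \ref{asrad}.

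The existing theory of such equations starts from an inequality of the form
\[
\cL U(t,x,y)\le C_0-W(x)+\kappa W(y),
\]
where $y$ stands for the delayed state. Global existence holds for every $\kappa$, by Mao and Rassias \cite{MR} in finite dimensions and by \cite{BMY} for evolution equations. For boundedness and stability one uses the functional $U(x(t))+\kappa\int_{t-\tau}^tW(x(s))ds$, and this requires the \emph{dominance condition} $\kappa\le1$. In strict or non-strict form, it underlies the LaSalle-type theorems of \cite{M99,M02,BMY} and the criteria of Luo, Mao and Shen \cite{LMS}. It remains a standing hypothesis in recent work, for example \cite[(A2$'$)]{LiMS}. For \eqref{heat} it reads $\sigma^2\le2$.

The criteria of a different kind in \cite{EGS,BS} concern Lipschitz or bounded noise coefficients. For linear equations with delayed noise, both mean square stability \cite{AT} and pathwise growth \cite{MS,S} have been analysed in detail. We know of no earlier result that decides whether dominance is necessary for the pathwise stability of \eqref{heat} or of its scalar analogue.

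We prove the following statements, each for every $\tau>0$.
\begin{enumerate}
\item[(a)] If the coefficients have power growth and the delayed noise is nondegenerate in one direction, solutions are ultimately bounded in a fractional moment for $\kappa\le1+\eps$ (Theorem \ref{thK}).
\item[(b)] There is an absolute constant $\eps_0>0$ such that every solution of \eqref{heat} tends to zero exponentially, almost surely, if $\sigma^2\le2(1+\eps_0)$. If $\sigma^2>50$, large multiples of any nonzero initial datum escape to infinity with probability close to one (Theorems \ref{thH}, \ref{thL} and \ref{thU}).
\item[(c)] For \eqref{rad} with $w(r)=r^\beta$, $\beta>1$, global almost sure stability holds on an interval of values $\kappa>1$, and fails for $\kappa>(2\beta+1)^{2/(\beta-1)}$. If $w(r)/r^\beta$ is eventually nondecreasing for every $\beta$, it holds if and only if $\kappa\le1$ (Theorems \ref{thL} and \ref{thU}, Corollary \ref{cor}).
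\end{enumerate}
The stability results cannot be reached by a better choice of $U$ in the known LaSalle-type inequality. For the scalar power equation, that inequality has no solution once $\kappa>1$ (Remark \ref{remno}). Our constants $\eps$ and $\eps_0$ are not explicit, and we do not determine the exact stability region in the power case.

The proof regards the energy dissipated during one delay period as a measure on the time axis. At $\kappa=1$ the next period transports this measure and adds a martingale to it. We apply a concave functional that examines the measure on many scales. The martingale lowers the functional on every scale. Transport can raise it only on scales where the measure is uneven, and an entropy inequality shows that unevenness on many scales makes the martingale correspondingly stronger. The net effect is a strict contraction.

The use of fractional moments, and of a gain accumulated over many scales, is inspired by multiplicative cascades \cite{KP} and two-dimensional directed polymers \cite{L}. The instability proof is modelled on the martingale limit theorem for branching processes \cite{KS}. No result from these theories is needed.

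Section 2 contains the framework and the estimates on the functional. Section 3 proves the Khasminskii-type theorems. Section 4 proves the LaSalle-type theorem and its converse, and ends with examples.

\section{Preliminaries}

Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple, with norms $\|\cdot\|$ in $V$ and $|\cdot|$ in $H$. Let $B$ be a $Q$-Wiener process for a filtration $(\cF_t)$, and put $\|G\|_2^2=\operatorname{trace}(GQG^*)$. As in \cite{BMY}, consider
\begin{equation}\label{see}
dx(t)=[A(t,x(t))+f(t,x(t),x(t-\tau))]\,dt+g(t,x(t),x(t-\tau))\,dB(t).
\end{equation}
Initial data $\psi\in C([-\tau,0];V)$ are deterministic throughout. A solution means an adapted variational solution, continuous in $H$ and defined for all $t\ge0$. For $U(x)=|x|^2$, It\^o's formula gives $dU=\cL U\,dt+2\langle x,g\,dB\rangle$, where
\[
\cL U(t,x,y)=2\langle A(t,x)+f(t,x,y),x\rangle+\|g(t,x,y)\|_2^2 .
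\]
Once a dissipation function $W$ is specified, we write
\[
Z(t)=|x(t)|^2+\int_{t-\tau}^tW(x(s))\,ds .
\]
For \eqref{heat} we take $H=L^2(0,\pi)$, $V=H_0^1(0,\pi)$, $A=\partial_\xi^2$, $\lambda_1=1$, $W(u)=2\int u^4d\xi$ and $\kappa=\sigma^2/2$. For \eqref{rad} we take $W(x)=w(|x|^2)$ and always assume the following.

\begin{assumption}\label{asrad}
The space $H$ has a finite or countable orthonormal basis $(e_i)$ with $Ae_i=-\lambda_ie_i$ and $Qe_i=\alpha_ie_i$. Here $0<\lambda_1\le\lambda_2\le\cdots$, with $\lambda_i\to\infty$ in the countable case, $\sum\alpha_i=1$ and $\sum\lambda_i\alpha_i<\infty$. We set $V=D((-A)^{1/2})$. The function $w_0$ is continuous and nondecreasing on $\R_+$ and vanishes exactly at $0$, and $x\mapsto w_0(|x|^2)x$ is Lipschitz on bounded sets.
\end{assumption}

For both equations,
\begin{equation}\label{LU}
\cL U=-2\|x\|^2-W(x)+\kappa W(y),\qquad \|x\|^2=-\langle Ax,x\rangle\ge\lambda_1|x|^2 .
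\end{equation}
On each interval $[j\tau,(j+1)\tau]$ they have monotone drift and additive $V$-valued noise. The standard theory \cite{LR} therefore gives a unique solution, which is continuous in $V$ and locally square integrable in $D(A)$. Moment inequalities derived from It\^o's formula are justified by stopping and Fatou's lemma.

We now construct the functional. Fix $\beta>1$ and $d\in\{0,1\}$, with $\beta=2$ if $d=1$, and put
\[
b=\frac{\beta}{\beta-1},\qquad b_\pm=b\pm(1+d/2)>0 .
\]
The case $d=1$ is needed only for \eqref{heat}. The construction has parameters $\Lambda\ge1$, an integer $n\ge2$, $J\ge8$, and
\[
0<a\le\min\{1/J,\ b_-/(8b)\}.
\]
We set $k=2^n$ and $\theta=1-a/b_-\in(1/\beta,1)$. Constants $c,C>0$ depend only on $\beta$ and on the constants $K,c_1,C_1$ where these occur. In particular, \emph{they do not depend on $\Lambda,n,J,a$}. Constants $C'$ may depend on all fixed parameters, but not on the measure or solution under consideration.

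Write points of $\R^{1+d}$ as $p=s$ or $p=(s,\xi)$. Let $P_v(s)=v/(\pi(v^2+s^2))$ be the Poisson kernel. Define
\[
\begin{array}{lll}
\Pi_v(p)=P_v(s),& v\circ\omega=v\omega&\text{if }d=0,\\[2pt]
\Pi_v(p)=P_v(s)P_{\Lambda\sqrt v}(\xi),\quad& v\circ\omega=(v\omega_0,\Lambda\sqrt v\,\omega_1)\quad&\text{if }d=1.
\end{array}
\]
Thus $\Pi_v$ is the density of $v\circ\omega$ under the product $\mathsf C(d\omega)$ of standard Cauchy laws. Put $\ell(\omega)=\sum_i\log(2+2\omega_i^2)$, and let $\widetilde\Pi_v$ be the density obtained in the same way from the finite measure $e^{\ell/8}\mathsf C$. The \emph{box} of $(p,v)$ is $p+v\circ[-1,1]^{1+d}$. Note that $\ell<3$ on $[-1,1]^{1+d}$.

Let $\mu\neq0$ be a finite measure with compact support, and write $|\mu|$ for its mass. Put
\[
h(p,v)=\Pi_v*\mu(p),\qquad z=v^bh,\qquad \Gamma=v|\partial_s\log h| .
\]
The formula for $P_v$ gives
\begin{equation}\label{harn}
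\Gamma\le1,\qquad b_-\le v\partial_v\log z\le b_+,\qquad
\Big|\log\frac{h(p+v\circ\omega,v)}{h(p,v)}\Big|\le\ell(\omega),
\end{equation}
and also
\begin{equation}\label{ker}
P_{v/k}(t)\le\tfrac2kP_v(t)\ \ (|t|\ge v),\qquad
P_{v/k}(s-t)\le4kP_v(s_0-t)\ \ (|s-s_0|\le v).
\end{equation}
Let $v_*(p)$ be the unique solution of $z(p,v_*)=1$, and let $S[i,j]=\{(p,v):i\le\log z\le j\}$. For any measure $\nu$ define
\[
m_\nu(dp\,dv)=(\Pi_v*\nu)(p)\,v^{a-1}dp\,dv,\qquad \cM_\nu=\int v_*^a\,d\nu ,
\]
and abbreviate $m=m_\mu$, $\cM=\cM_\mu$. The objects $z$, $v_*$ and $S[i,j]$ always refer to $\mu$.

Finally, let $\Psi(0)=0$ and $\Psi'(z)=\int_z^\infty t^{1/b-1}1_{[1,e^J]}(t)\,dt$. Our functional is
\[
\cV(\mu)=\int_0^\infty\!\!\int\Psi\big(v^b\,\Pi_v*\mu(p)\big)\,v^{a-b-1}\,dp\,dv .
\]
This formula makes sense for every finite measure. Since $\Psi$ is nondecreasing and concave, $\cV$ is monotone and subadditive, and $\cV(\kappa\mu)\le\kappa\cV(\mu)$ for $\kappa\ge1$. Also $\Psi'(z)\ge1$ for $\log z\le J-1$.

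\begin{lemma}\label{lemA}
\begin{enumerate}
\item[(i)] For $j\in\R$ we have $m_\nu(S[j,j+1])\le C\max\{e^{aj/b_-},e^{aj/b_+}\}\cM_\nu$. The same holds if $m_\nu$ is defined with $\widetilde\Pi_v$ in place of $\Pi_v$.
\item[(ii)] For $0\le i\le j$ we have $m(S[i,j])\ge c(j-i-6)\cM$. Moreover $m_\nu(\{z\le1\})\ge ca^{-1}\cM_\nu$.
\item[(iii)] We have $\cM/C'\le\cV(\mu)\le C'\cM$. If $\mu$ is carried by $[0,\tau]\times[0,\pi]^d$ and $\nu\le\mu$, then
\[
|\mu|^\theta/C'\le\cV(\mu)\le C'(1+|\mu|),\qquad \cM_\nu\le C'(1+|\nu|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a Borel set $E$,
\[
m_\nu(E)=\int\nu(dp)\int\mathsf C(d\omega)\int_0^\infty1_E(p+v\circ\omega,v)\,v^a\,\frac{dv}v .
\]
For $E=S[j,j+1]$, the integrand vanishes unless $j-\ell\le\log z(p,v)\le j+1+\ell$. By \eqref{harn}, this confines $\log v$ to an interval of length at most $(1+2\ell)/b_-$, on which
\[
\log(v/v_*(p))\le\max\{j/b_-,j/b_+\}+(1+\ell)/b_- .
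\]
Since $a/b_-\le1/8$ and $(1+\ell)e^{\ell/4}$ is $\mathsf C$-integrable, (i) follows.

For (ii), keep only $\omega\in[-1,1]^{1+d}$. For the first bound, keep those $v$ with $i+3\le\log z(p,v)\le j-3$. They satisfy $v\ge v_*(p)$ and have logarithmic measure at least $(j-i-6)/b_+$. For the second bound, keep $v\le e^{-3/b_-}v_*(p)$.

Next, $\cV(\mu)=\int z^{-1}\Psi(z)\,dm$ and $1_{\{\log z\le7\}}\le z^{-1}\Psi(z)\le C'\min\{1,1/z\}$. So (i) and (ii) show that $\cV(\mu)$ and $\cM$ are comparable. From $z\le v^{b_-}|\mu|$ we get $v_*\ge|\mu|^{-1/b_-}$, hence $\cM\ge|\mu|^\theta$.

Enlarging a measure decreases its function $v_*$. The function $v_*$ of $\mu+\delta_0$ is thus at most that of $\delta_0$, which is bounded on bounded sets. Therefore $\cV(\mu)\le\cV(\mu+\delta_0)\le C'(1+|\mu|)$. The same monotonicity gives $\cM_\nu\le C'\cV(\nu)$ for $\nu\le\mu$, which proves the last bound.
\end{proof}

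The next lemma is the main deterministic estimate. Put
\[
S=S[0,J],\qquad D=S[3bn,J-1],\qquad R(p,v)=\Big(\frac{h(p,v/k)}{h(p,v)}\Big)^{1+1/\beta}.
\]
Let $\bar R(p,v)$ be the average of $R(\cdot,v)$ over the box of $(p,v)$, and let $\cG=\int_D\bar R\,dm$. By \eqref{harn}, $R\le k^3$ everywhere. On $D$ we have $z^{1/b}\ge k^3$.

\begin{lemma}\label{lemB}
There is $J(n)$, depending only on $n$ and $\beta$, such that for $J\ge J(n)$,
\[
m(S)\le CJ\cM,\qquad J\cM\le C\cG,\qquad \int_S\Gamma\,dm\le Cn^{-1/2}\cG .
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{lemA}(i), because $aJ\le1$. Let $D'=S[3bn+3,J-4]$. Fubini's theorem and \eqref{harn} give $\cG\ge c\int_{D'}R\,dm$. Changing the variable $v$ to $v/k$ and using Lemma \ref{lemA}(ii), we find for large $J$ that
\[
\int_{D'}\frac{h(p,v/k)}{h(p,v)}\,dm\ge m\big(S[3bn+3,J-4-b_+n]\big)\ge cJ\cM .
\]
Since $m(D')\le CJ\cM$, H\"older's inequality gives $\int_{D'}R\,dm\ge cJ\cM$. This proves the second bound.

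For $v'<v$ we have $\Pi_v=\Pi_{v',v}*\Pi_{v'}$, where $\Pi_{v',v}$ is $P_{v-v'}(s)$, multiplied by $P_{\Lambda(\sqrt v-\sqrt{v'})}(\xi)$ if $d=1$. For $v'\le v/2$ we have $c\Pi_v\le\Pi_{v',v}\le C\Pi_v$. Write $h_v=h(\cdot,v)$ and
\[
\mathrm{Ent}_{v',v}=\Pi_{v',v}*(h_{v'}\log h_{v'})-h_v\log h_v\ge0 .
\]
The function $\partial_s\Pi_{v/2,v}$ has integral zero and is bounded in modulus by $(2/v)\Pi_{v/2,v}$. Hence
\[
\Gamma(p,v)\le2\int\Pi_{v/2,v}(p-p')\Big|\frac{h_{v/2}(p')}{h_v(p)}-1\Big|\,dp' .
\]
Pinsker's inequality now gives $\mathrm{Ent}_{v/2,v}\ge\frac18\Gamma^2h_v$. With $v_i=2^{-i}v$, telescoping yields
\[
\mathrm{Ent}_{v/k,v}\ge\sum_{i=1}^{n-1}\Pi_{v_i,v}*\mathrm{Ent}_{v_{i+1},v_i}
\ge c\sum_{i=1}^{n-1}\Pi_v*(\Gamma^2h)(\cdot,v_i).
\]
If $(p',v_i)\in S$ and $p$ lies in the box of $(p',v)$, then $(p,v)\in S':=S[-3,J+3+b_+n]$. Therefore
\begin{equation}\label{entlow}
\int_{S'}\mathrm{Ent}_{v/k,v}(p)\,v^{a-1}dp\,dv\ge c(n-1)\int_S\Gamma^2dm .
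\end{equation}

To bound the left side from above, write
\[
\mathrm{Ent}_{v/k,v}(p)=\int\Pi_{v/k,v}(p-p')\,h_{v/k}(p')\log\frac{h_{v/k}(p')}{h_v(p)}\,dp' .
\]
Put $p=p'+v\circ\omega$ and $t=h_{v/k}(p')/h_v(p')$. By \eqref{harn}, the factor following the kernel is at most
\[
h_v(p')\,t\,(\log_+t+\ell(\omega))\le C(1+\ell(\omega))(1+R(p',v))\,h_v(p').
\]
So the left side of \eqref{entlow} is at most
\[
C\int\mathsf C(d\omega)\,(1+\ell)\int_{S[-3-\ell,\,J+3+b_+n+\ell]}(1+R)\,dm .
\]
The part of the inner integral over $D'$ is at most $C\cG$. The remaining region is covered by $C_n+2\ell$ unit strips, where $C_n$ depends only on $n$ and $\beta$. Each strip has mass at most $C_ne^{\ell/8}\cM$ by Lemma \ref{lemA}(i), and $R\le k^3$. Consequently
\[
\int_S\Gamma^2dm\le Cn^{-1}\cG+C_n\cM\le Cn^{-1}\cG
\]
for large $J$. The Cauchy--Schwarz inequality and $m(S)\le C\cG$ complete the proof.
\end{proof}

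From now on $J\ge J(n)$. Let $\hat h(p,v)\ge0$ be a random field with finite mean. Expanding $\Psi$ about $z$ gives
\begin{equation}\label{expand}
\E\int_0^\infty\!\!\int\Psi(v^b\hat h)\,v^{a-b-1}dp\,dv=\cV(\mu)+\cT-\cB ,
\end{equation}
where
\begin{align*}
\cT&=\int_0^\infty\Big(\int\Psi'(z)(\E\hat h-h)\,dp\Big)v^{a-1}dv,\\
\cB&=\int_0^\infty\!\!\int\E\big[\Psi(z)+\Psi'(z)(v^b\hat h-z)-\Psi(v^b\hat h)\big]\,v^{a-b-1}dp\,dv .
\end{align*}
The integrand of $\cB$ is nonnegative. Thus \eqref{expand} is valid whenever the inner integral in $\cT$, and then the outer one, converge absolutely. This will hold in both applications.

\begin{lemma}\label{lemC}
Let $0<c_1\le1\le C_1$ and $\cX\subset D$. Suppose that
\begin{equation}\label{fluct}
\E|\hat h-h|\ge h\Big[c_1z^{-1/(2b)}(\bar R-C_1/k)_+^{1/2}-C_1z^{-1/b}\Big]\quad\text{on }D\setminus\cX .
\end{equation}
Then $\cB\ge(c-C/k)\cG-k^3m(\cX)$.
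\end{lemma}

\begin{proof}
On $D$ we have $[z/2,3z/2]\subset[1,e^J]$. The convex function
\[
t\mapsto\Psi(z)+\Psi'(z)zt-\Psi(z(1+t)),\qquad t\ge-1,
\]
vanishes at $0$ together with its derivative. Its second derivative is at least $\frac23z^{1+1/b}$ for $|t|\le\frac12$. It therefore dominates $\frac16z^{1+1/b}\phi(t)$, where $\phi(t)=\sqrt{1+t^2}-1$.

The function $\phi$ is even and convex, and $\phi(t)\ge t^2/3$ on $[0,1]$. The first term in the bracket in \eqref{fluct} is at most $1$. By Jensen's inequality and $(x-y)_+^2\ge\frac12x^2-y^2$ for $x,y\ge0$,
\[
\tfrac16z^{1/b}\,\E\phi(\hat h/h-1)\ge c\bar R-C/k\quad\text{on }D\setminus\cX ,
\]
with $c\le1$. Now use $z\,v^{a-b-1}dp\,dv=dm$, $m(D)\le C\cG$ and $\bar R\le k^3$.
\end{proof}

The last lemma will supply \eqref{fluct}. Its first step is an occupation estimate of the classical Krylov type \cite{Kr}.

\begin{lemma}\label{lemD}
On a compact interval or closed right half-line $I$, let $\rho\ge0$ be deterministic and integrable, and let $d\zeta=\eta\,dt+dN'$. Assume that $N$ and $N'$ are continuous local martingales with
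\[
d\langle N'\rangle\ge K^{-1}\rho\,dt,\qquad d\langle N\rangle\ge K^{-1}\zeta^2\rho\,dt .
\]
Let $\Sigma\subset[s_0-v,s_0+v]$ be Borel, and let $q\ge(v/k)^{-b}$ be a bounded Borel function on $\Sigma$. For $s\in\Sigma$ and $\varphi=P_{v/k}(s-\cdot)$, suppose that
\begin{gather}
\E\int_I\varphi|\zeta|^{2\beta}\le Kq(s),\quad \E[\varphi(T')\zeta(T')^2]\le Kq(s),\quad \E\int_I\varphi|\eta|\le Kq(s)^{1-1/(2\beta)},\label{Da}\\
\int_{I\cap[s-v,s+v]}\varphi\rho\ge q(s)/2,\label{Db}
\end{gather}
for all bounded stopping times $T'$ in $I$. Let $T$ be a stopping time such that $N$ stopped at $T$ is bounded in $L^2$ and $\PP(T=\sup I)\ge3/4$. Then
\[
\E\Big|\int_{\inf I}^TP_v(s_0-t)\,dN(t)\Big|\ge\frac cv\Big(\int_\Sigma q^{1+1/\beta}ds\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $s\in\Sigma$, write $q=q(s)$, and put $\lambda=\delta q^{1/(2\beta)}$. Choose an even convex $F\in C^2$ with $F(0)=0$, $|F'|\le2\lambda$ and $F''\ge1$ on $[-\lambda,\lambda]$. Since $k/v\le q^{1/b}$, we have $\varphi\le q^{1/b}$ and $|\varphi'|\le q^{1/b}\varphi$. It\^o's formula for $\varphi F(\zeta)$, H\"older's inequality and \eqref{Da} give
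\begin{align*}
\E\int_I\varphi\rho\,1_{\{|\zeta|\le\lambda\}}
&\le C\lambda\Big(\sup_{T'}\E[\varphi(T')|\zeta(T')|]+q^{1/b}\,\E\int_I\varphi|\zeta|+\E\int_I\varphi|\eta|\Big)\\
&\le C\lambda q^{1-1/(2\beta)}=C\delta q .
\end{align*}
Fix $\delta$ with $C\delta\le1/16$. By Markov's inequality and \eqref{Db}, with probability at least $3/4$,
\begin{equation}\label{Y}
Y(s):=\int_{I\cap[s-v,s+v]}\varphi\zeta^2\rho\ge\tfrac14\delta^2q(s)^{1+1/\beta}.
\end{equation}

Give $\Sigma$ the measure $q^{1+1/\beta}ds$. The expected proportion of $\Sigma$ on which \eqref{Y} fails is at most $1/4$. So, with probability at least $1/2$, that proportion is at most $1/2$. Moreover,
\[
\int_IP_v(s_0-t)^2\,d\langle N\rangle\ge cv^{-2}\int_{I\cap[s_0-2v,s_0+2v]}\zeta^2\rho\ge cv^{-2}\int_\Sigma Y(s)\,ds .
\]
Let $\mathcal N$ be the stochastic integral in the statement. With probability at least $1/4$, its quadratic variation reaches $\varsigma^2:=cv^{-2}\int_\Sigma q^{1+1/\beta}$. Let $\mathcal N_0$ be its terminal value when it is also stopped on reaching that level. Then $\E\mathcal N_0^2\ge\varsigma^2/4$, and $\E\mathcal N_0^4\le C\varsigma^4$ by the Burkholder--Davis--Gundy inequality. Optional stopping and H\"older's inequality give $\E|\mathcal N|\ge\E|\mathcal N_0|\ge c\varsigma$.
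\end{proof}

\section{Khasminskii-Type Theorem}

We first treat the general equation \eqref{see}. Under the monotonicity and local Lipschitz assumptions of \cite{BMY}, condition \eqref{K1} below gives a unique global solution by \cite[Theorem 3.1]{BMY}. Our concern is a bound that is uniform in time.

\begin{theorem}\label{thK}
For every $\beta>1$ and $K\ge1$ there are $\eps=\eps(\beta,K)>0$ and $\theta=\theta(\beta,K)\in(1/\beta,1)$ with the following property. Suppose that there are $W\in C(H;\R_+)$, $C_0\ge0$ and $e_*\in V$ with $|e_*|=1$ such that, for all $t\ge0$ and $x,y\in V$,
\begin{gather}
\cL U(t,x,y)\le C_0-W(x)+(1+\eps)W(y),\qquad |x|^{2\beta}\le K(C_0+W(x)),\label{K1}\\
|\langle A(t,x)+f(t,x,y),e_*\rangle|\le K\big(C_0+W(x)+W(y)\big)^{1-1/(2\beta)},\label{K2}\\
g(t,x,y)Qg^*(t,x,y)\ge K^{-1}W(y)\,e_*\otimes e_*\quad\text{whenever }W(y)\ge C_0 .\label{K3}
\end{gather}
Then for every $\tau>0$ there is a constant $C'$, independent of the initial datum, such that every solution of \eqref{see} satisfies
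\begin{equation}\label{bdd}
\limsup_{t\to\infty}\E Z(t)^\theta\le C',\qquad \limsup_{t\to\infty}\int_{t-\tau}^t\E|x(s)|^2ds\le C' .
\end{equation}
\end{theorem}

\begin{proof}
We use Section 2 with $d=0$. Put $\kappa=1+\eps$. The number $\eps\in(0,1)$ will be fixed in Step 4 in terms of constants that do not depend on it.

\emph{Step 1: one delay period.} Let $W^+=W+C_0/\eps$. Then \eqref{K1} gives $\cL U\le-W^+(x)+\kappa W^+(y)$. Fix $t\ge0$ and work conditionally on $\cF_t$ until the end of Step 4. For $0\le s\le\tau$ put
\[
\rho(s)=\kappa W^+(x(t-\tau+s)),\qquad r(s)=W^+(x(t+s)),
\]
\[
X(s)=|x(t+s)|^2,\qquad \zeta(s)=\langle x(t+s),e_*\rangle .
\]
Let $\rho^*(s)=\rho(s)$ if $W(x(t-\tau+s))\ge C_0/\eps$, and $\rho^*(s)=0$ otherwise. The functions $\rho$, $\rho^*$ and the measures
\[
\mu=\rho\,ds+X(0)\delta_0,\qquad \nu=\mu-\rho^*ds
\]
are now deterministic, and $|\nu|\le C'+X(0)$. If $\mu=0$, then $r=0$ and there is nothing to estimate, so assume $\mu\ne0$.

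We have $dX\le(\rho-r)ds+dN$ and $d\zeta=\eta\,ds+dN'$, with continuous local martingales $N,N'$. The hypotheses give
\[
X^\beta\le Kr,\quad |\eta|\le K(r+\rho)^{1-1/(2\beta)},\quad
d\langle N'\rangle\ge\frac{\rho^*}{4K}ds,\quad d\langle N\rangle\ge\frac{\zeta^2\rho^*}{K}ds .
\]
For $\varphi=P_v(s-\cdot)$ and a stopping time $T\le\tau$,
\begin{equation}\label{en}
\varphi(T)X(T)+\int_0^T\varphi r\le h(s,v)+\int_0^T\varphi'X+\int_0^T\varphi\,dN .
\end{equation}
By Young's inequality, $|\varphi'|X\le\varphi X/v\le\varphi(\frac12r+Cv^{-b})$. Hence, whenever $z(s,v)\ge1$,
\begin{equation}\label{en2}
\E[\varphi(T)X(T)]+\E\int_0^\tau\varphi r\le Ch,\qquad
\frac1v\,\E\int_0^\tau\varphi X\le\frac Cvh^{1/\beta}=Chz^{-1/b}.
\end{equation}
Now take $T=\tau\wedge\inf\{s:X(s)+\langle N\rangle(s)\ge i\}$, with $i$ so large that $\PP(T=\tau)\ge3/4$. Let $\hat h(s,v)$ be the right side of \eqref{en}. Then $\E\cV(r1_{[0,T]}ds)$ is at most the left side of \eqref{expand}.

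\emph{Step 2: the first-order term.} We have $\E\hat h-h=-\partial_s(P_v*\bar X)$, where $\bar X=\E[X1_{[0,T]}]$. Integrate by parts in $s$ at fixed $v$. Since $|\Psi''(z)|=z^{1/b-1}1_S$, \eqref{en2} and Lemma \ref{lemB} give
\[
|\cT|\le\int_Sz^{1/b}\,\frac\Gamma v\,(P_v*\bar X)\,v^{a-1}ds\,dv\le C\int_S\Gamma\,dm\le Cn^{-1/2}\cG .
\]

\emph{Step 3: fluctuations.} Let $\cX$ be the part of $D$ on which $P_v*\nu>h/k^2$. By Lemma \ref{lemA}(i),
\[
m(\cX)\le k^2m_\nu(D)\le Ck^2J\cM_\nu .
\]
Fix $(s_0,v)\in D\setminus\cX$ and write $h=h(s_0,v)$. Put
\[
q(s)=h(s,v/k),\qquad \Sigma=\{s:|s-s_0|\le v,\ q(s)\ge40h/k\}.
\]
Since $z(s_0,v)\ge k^{3b}\ge k^{b+1}$, we have $q\ge(v/k)^{-b}$ on $\Sigma$. Thus \eqref{en2} at scale $v/k$ gives \eqref{Da}, with a larger constant depending only on $\beta$ and $K$.

Let $s\in\Sigma$. By \eqref{ker}, the part of $\mu$ outside $[s-v,s+v]$ contributes at most $2h(s,v)/k\le8h/k$ to $q(s)$, and $\nu$ contributes at most $4h/k$. So \eqref{Db} holds with $\rho^*$ in place of $\rho$. Also $h(s,v)\ge h/4$ on the box, and therefore
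\begin{equation}\label{Rbar}
\bar R(s_0,v)\le Cv^{-1}h^{-1-1/\beta}\int_\Sigma q^{1+1/\beta}ds+C/k .
\end{equation}
Lemma \ref{lemD} and \eqref{Rbar} show that the stochastic integral in $\hat h(s_0,v)$ has $L^1$ norm at least $chz^{-1/(2b)}(\bar R-C/k)_+^{1/2}$. By \eqref{en2}, the term $\int_0^T\varphi'X$ has $L^1$ norm at most $Chz^{-1/b}$. This proves \eqref{fluct}.

\emph{Step 4: contraction.} By \eqref{expand} and Lemma \ref{lemC}, followed by monotone convergence as $i\to\infty$,
\[
\E\cV(r\,ds)\le\cV(\mu)-(c-Cn^{-1/2}-C/k)\cG+Ck^5J\cM_\nu .
\]
Fix $n$ so that the bracket is at least $c/2$. Then fix $J\ge J(n)$ and an admissible $a$. By Lemmas \ref{lemA}(iii) and \ref{lemB}, $\frac c2\cG\ge\eps\cV(\mu)$ for some $\eps\in(0,1)$ depending only on $\beta$ and $K$. With this $\eps$,
\begin{equation}\label{contr}
\E\cV(r\,ds)\le(1-\eps)\cV(\mu)+C'\cM_\nu .
\end{equation}

\emph{Step 5: iteration.} We now write $W$ for $W^+$, which only increases $Z$. Let $\mu_t=W(x(t-\tau+s))\,ds$ on $[0,\tau]$, and put $\mathsf v(t)=\E\cV(\mu_t)$. It\^o's formula gives
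\begin{equation}\label{ZZ}
\E[Z(t')\mid\cF_t]\le3Z(t),\qquad t\le t'\le t+\tau .
\end{equation}
In particular $\mathsf v$ is locally bounded. Since $\cV(\mu)\le\kappa\cV(\mu_t)+\cV(X(0)\delta_0)$, \eqref{contr} and Lemma \ref{lemA}(iii) yield
\begin{equation}\label{rec}
\mathsf v(t+\tau)\le(1-\eps^2)\mathsf v(t)+C'(1+\E|x(t)|^2).
\end{equation}
Moreover, $\int_{t-\tau}^t|x|^2\le C'|\mu_t|^{1/\beta}\le C'\cV(\mu_t)^{1/(\beta\theta)}$ and $\beta\theta>1$. So for each $\delta>0$,
\begin{equation}\label{sub}
\int_{t-\tau}^t\E|x(s)|^2ds\le\delta\,\mathsf v(t)+C'_\delta .
\end{equation}

Choose $\gamma>0$ with $(1-\eps^2)e^{\gamma\tau}<1$, and put $I(T)=\int_0^Te^{\gamma t}\mathsf v(t)dt$. Fubini's theorem and \eqref{sub} give
\[
\int_0^Te^{\gamma t}\E|x(t)|^2dt\le\frac\delta\tau I(T+\tau)+C'_\delta e^{\gamma T}.
\]
Multiply \eqref{rec} by $e^{\gamma(t+\tau)}$ and integrate over $[0,T]$ to obtain
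\[
I(T+\tau)\le I(\tau)+\big[(1-\eps^2)e^{\gamma\tau}+C'\delta\big]I(T+\tau)+C'_\delta e^{\gamma T}.
\]
For small $\delta$ this gives $I(T)\le C'I(\tau)+C'e^{\gamma T}$. Hence
\[
\limsup_{T\to\infty}\int_{T-\tau}^T\big(\mathsf v(t)+\E|x(t)|^2\big)dt\le C' .
\]
Finally, \eqref{ZZ} gives $\E Z(T)^\theta\le\frac3\tau\int_{T-\tau}^T\E Z(t)^\theta dt$, while $\E Z(t)^\theta\le1+\E|x(t)|^2+C'\mathsf v(t)$. This proves \eqref{bdd}.
\end{proof}

\begin{example}
Consider the scalar equation with locally Lipschitz coefficients
\[
dx=[-x^3(t)+f_0(x(t),x(t-\tau))]\,dt+[\sigma x^2(t-\tau)+g_0(x(t),x(t-\tau))]\,dB ,
\]
where $|f_0(x,y)|\le L(1+x^2+y^2)$ and $|g_0(x,y)|\le L(1+|y|)$. For every $\delta>0$,
\[
\cL U\le C_{\delta,L}-(2-\delta)x^4+(\sigma^2+\delta)y^4 .
\]
If $1\le\sigma^2<2(1+\eps(2,4))$, Theorem \ref{thK} applies with $W(x)=(2-\delta)x^4$, $\beta=2$ and $K=4$, for small $\delta$ and large $C_0$. Thus \eqref{bdd} holds beyond $\sigma^2=2$, on a range that depends neither on $\tau$ nor on $L$.
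\end{example}

Equation \eqref{heat} does not satisfy \eqref{K3}, because the direction of its noise changes with the past. We handle it by localizing in space as well. Near a given point, either the Laplacian removes a definite fraction of the energy, or the solution is almost constant in space and the scalar argument applies.

\begin{theorem}\label{thH}
There are absolute constants $\eps_0>0$ and $\theta\in(1/2,1)$ such that, if $\sigma^2\le2(1+\eps_0)$, then \eqref{bdd} holds for \eqref{heat} for every $\tau>0$.
\end{theorem}

\begin{proof}
We use Section 2 with $d=1$ and $\beta=b=2$, so that $c$ and $C$ are absolute constants.

\emph{Step 1: one delay period.} Condition on $\cF_t$ and move the time origin to $t$. Let $G(s,\xi)$ be the noise coefficient for $0\le s\le\tau$, and put $G=0$ for $s>\tau$. We let $u$ denote the solution of
\[
du=(u_{\xi\xi}-u^3)\,ds+G\,dB,\qquad s\ge0,
\]
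extended by zero outside $(0,\pi)$. It agrees with the solution of \eqref{heat} for $s\le\tau$. On $[0,\infty)\times\R$ define
\[
\nu=\delta_0(ds)\,u(0,\xi)^2d\xi,\quad \mu=G^2ds\,d\xi+\nu,\quad \mu'=2u^4ds\,d\xi,\quad \varpi=2\E[u_\xi^2]\,ds\,d\xi ,
\]
and put $\hat h=\Pi_v*\mu'$. We may again assume $\mu\ne0$. The measure $\varpi$ has an exponential tail in $s$, and $v_*$ grows at most linearly in $s$, so $\cM_\varpi<\infty$.

Let $\varphi$ be a translate of $\Pi_v$ or of $\widetilde\Pi_v$. For $T\le\infty$, It\^o's formula gives
\begin{multline}\label{loc}
\int(\varphi u^2)(T)\,d\xi+2\int_0^T\!\!\int\varphi(u^4+u_\xi^2)\\
=\int_{\{s\le T\}}\varphi\,d\mu+\int_0^T\!\!\int(\varphi_s+\varphi_{\xi\xi})u^2+2\int_0^T\langle\varphi u,G\rangle\,dB ,
\end{multline}
where the first term vanishes for $T=\infty$. Put
\[
\Theta(\varphi)=\sup_T\int(\varphi u^2)(T)\,d\xi+\iint\varphi u^4 .
\]
We have $(|\varphi_s|+|\varphi_{\xi\xi}|)u^2\le\varphi(u^4+Cv^{-2})$. The martingale in \eqref{loc} has quadratic variation at most $4\Theta(\varphi)\int\varphi\,d\mu$. Doob's inequality therefore gives
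\begin{equation}\label{Theta}
\big(\E\,\Theta(\varphi)^2\big)^{1/2}\le C\Big(\int\varphi\,d\mu+v^{-2}\Big).
\end{equation}

\emph{Step 2: the first-order term.} Put $Y=\Pi_v*\E u^2$. By \eqref{loc},
\[
\E\hat h-h=(-\partial_s+\partial_\xi^2)Y-\Pi_v*\varpi .
\]
On $S$ we have $Y\le Ch^{1/2}$ by \eqref{Theta}. Also $|\partial_\xi\log z|$ and $|\partial_\xi Y|/Y$ are at most $(\Lambda\sqrt v)^{-1}$. Integrating by parts once in $s$ or in $\xi$, and using Lemmas \ref{lemA}(ii) and \ref{lemB}, we get
\begin{equation}\label{TH}
\cT\le C\int_S(\Gamma+\Lambda^{-2})\,dm-\int\Psi'(z)\,dm_\varpi\le C(n^{-1/2}+\Lambda^{-2})\cG-ca^{-1}\cM_\varpi .
\end{equation}

\emph{Step 3: the solution is locally almost constant in space.} For $L\ge1$ and $\delta>0$, let $\cX$ be the part of $D$ on which
\[
\widetilde\Pi_v*\mu>L^{1/8}h\qquad\text{or}\qquad\Pi_v*(\nu+\varpi)>\delta h .
\]
By Lemma \ref{lemA}(i),
\begin{equation}\label{XH}
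m(\cX)\le CJ\big[L^{-1/8}\cM+\delta^{-1}(\cM_\nu+\cM_\varpi)\big].
\end{equation}

Fix $(p,v)\in D\setminus\cX$. Translate $p$ to the origin, and replace $u$ and $G$ by $\sqrt v\,u(vs,\sqrt v\xi)$ and $vG(vs,\sqrt v\xi)$. The equation, the definition of $\cX$ and the inequality \eqref{fluct} are invariant under this change. So we may assume $(p,v)=(0,1)$ and $h=z\in[k^6,e^J]$. The equation now holds on a half-line $I$ in time and an interval $O$ in space, and time integrals are taken over $I$.

For fixed $\Lambda,n,J$, we write $o(1)$ for a quantity whose $L^1(\PP)$ norm can be made arbitrarily small by taking first $L$ large and then $\delta$ small. The smallness is uniform in all other data, including $a$, $\tau$, $\mu$ and $(p,v)$.

Fix a smooth probability density $\chi$ supported in $(-1,1)$, and put $\zeta(s)=\int\chi u\,d\xi$. We claim that
\begin{equation}\label{coh}
\iint\Pi_1|u-\zeta|^4=o(1).
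\end{equation}
Outside $[-L,L]^2$ we have $\Pi_1\le C_\Lambda L^{-1/4}\widetilde\Pi_1$. Jensen's inequality gives $\iint\widetilde\Pi_1\zeta^4\le C_\Lambda\iint\widetilde\Pi_1u^4$, and likewise for $\Pi_1$. By \eqref{Theta}, this outer region contributes at most $C_\Lambda L^{-1/8}h$ in expectation.

Inside the square, use $\sup_{|\xi|\le L}|u-\zeta|^2\le2L\int_{-L}^Lu_\xi^2$. With $\cD=\iint\Pi_1u_\xi^2$, the contribution is at most $C_{\Lambda,L}\Theta(\Pi_1)\min\{1,\cD\}$. Since $\E\cD\le\delta h$, its expectation is at most $C_{\Lambda,L}h(\delta h)^{1/2}$ by \eqref{Theta} and the Cauchy--Schwarz inequality. This proves \eqref{coh}.

Next, $[-1,1]\subset O$ once the errors are small enough. Otherwise $u$ would vanish for all $\xi\ge1$ or for all $\xi\le-1$, a set of $P_\Lambda$-mass at least $1/4$. Then \eqref{coh} would give $\int P_1\zeta^4=o(1)$, and hence $\iint\Pi_1u^4=o(1)$. Taking expectations in \eqref{loc} would give $h=o(1)$, contradicting $h\ge1$.

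\emph{Step 4: fluctuations.} We may now test the equation against $\chi$. With $\bar G=\int\chi G\,d\xi$,
\[
d\zeta=(-\zeta^3+\Xi)\,ds+\bar G\,dB,\qquad \Xi=\int\chi''(u-\zeta)\,d\xi-\int\chi(u^3-\zeta^3)\,d\xi .
\]
By \eqref{Theta}, \eqref{coh} and H\"older's inequality, $\int P_1|\Xi|^{4/3}=o(1)$.

Let $|s|\le1$, $v'\in\{1/k,1\}$ and $\varphi=P_{v'}(s-\cdot)$, so that $\varphi\le4kP_1$. The initial value of $\varphi\zeta^2$ is at most $C_\Lambda k\,\Pi_1*\nu(0)=o(1)$. It\^o's formula gives, uniformly in $T\le\infty$,
\begin{equation}\label{zeta}
(\varphi\zeta^2)(T)+2\int^T\varphi\zeta^4=\int^T\varphi\bar G^2+\int^T\varphi'\zeta^2+2\int^T\varphi\zeta\bar G\,dB+o(1).
\end{equation}

Put $q_{v'}(s)=\int\varphi\bar G^2$. For $(s,\xi)$ in the box of $(0,1)$, take expectations in \eqref{loc} with $T=\infty$ and the weight $\Pi_{v'}((s,\xi)-\cdot)$, which is at most $Ck^{3/2}\Pi_1$. The term containing $u_\xi^2$ is $o(1)$. By \eqref{coh}, we may replace $u$ by $\zeta$ in the terms containing $u^4$ and $u^2$. The term with the second $\xi$-derivative then integrates to zero. Comparison with the expectation of \eqref{zeta} shows that
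\begin{equation}\label{hq}
h((s,\xi),v')=q_{v'}(s)+o(1).
\end{equation}
Similarly, \eqref{coh}, \eqref{zeta} and \eqref{hq} give
\begin{equation}\label{hh}
\hat h-h=\int P_1'\zeta^2+2\int P_1\zeta\bar G\,dB+o(1).
\end{equation}

We apply Lemma \ref{lemD} with $\rho=\bar G^2$, $dN=2\zeta\bar G\,dB$, $T=\infty$, $q=q_{1/k}$ and
\[
\Sigma=\{s:|s|\le1,\ q(s)\ge40h/k\}.
\]
On $\Sigma$ we have $q\ge k^2$. So \eqref{zeta} and Young's inequality give the first two bounds in \eqref{Da} with an \emph{absolute} constant. The third follows from them and the estimate on $\Xi$. By \eqref{hq}, $q_1(s)\le5h$ for $|s|\le1$, so \eqref{ker} gives \eqref{Db}. Formula \eqref{hq} also gives \eqref{Rbar} with $v=1$.

It follows that the stochastic integral in \eqref{hh} has $L^1$ norm at least $ch^{3/4}(\bar R-C/k)_+^{1/2}$. By \eqref{zeta}, $\E\int P_1\zeta^4\le Ch$, so the other terms in \eqref{hh} have $L^1$ norm at most $Ch^{1/2}$. Thus, for large $L$ and small $\delta$, \eqref{fluct} holds with absolute constants $c_1,C_1$.

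\emph{Step 5: contraction.} Combining \eqref{expand}, Lemmas \ref{lemB} and \ref{lemC}, \eqref{TH} and \eqref{XH}, we obtain
\begin{multline*}
\E\cV(\mu')\le\cV(\mu)-\big[c-C(n^{-1/2}+\Lambda^{-2}+k^{-1}+k^3L^{-1/8})\big]\cG\\
+(Ck^3J\delta^{-1}-ca^{-1})\cM_\varpi+Ck^3J\delta^{-1}\cM_\nu .
\end{multline*}
Choose $\Lambda$ and $n$, then $J$, then $L$, and then $\delta$, so that the square bracket is at least $c/2$ and Steps 3 and 4 apply. Finally choose $a$ so small that the coefficient of $\cM_\varpi$ is negative. We arrive at
\[
\E\cV(\mu')\le(1-\eps_0)\cV(\mu)+C'\cM_\nu
\]
with an absolute constant $\eps_0\in(0,1)$.

Return to \eqref{heat}, and put $\mu_t=2u(t-\tau+s,\xi)^4ds\,d\xi$ on $[0,\tau]\times[0,\pi]$. Then $\mu=\kappa\mu_t+\nu$, $|\nu|=|u(t)|^2$ and $\mu_{t+\tau}\le\mu'$. So \eqref{rec} holds with $\eps_0$ whenever $\kappa\le1+\eps_0$. Since $|u|^4\le\frac\pi2W(u)$, the rest of Step 5 in the proof of Theorem \ref{thK} applies without change.
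\end{proof}

\section{LaSalle-Type Theorem}

We now pass from boundedness to convergence. Case (i) below is the classical range of the LaSalle-type theorems \cite{M99,M02,BMY}. We include its short proof because Corollary \ref{cor} needs it.

\begin{theorem}\label{thL}
Assume one of the following:
\begin{enumerate}
\item[(i)] $x$ solves \eqref{heat} or \eqref{rad}, and $\kappa\le1$;
\item[(ii)] $x$ solves \eqref{heat}, and $\sigma^2\le2(1+\eps_0)$;
\item[(iii)] $x$ solves \eqref{rad} with $w(r)=r^\beta$, $\beta>1$, and $\kappa\le1+\eps(\beta,1/\max_i\alpha_i)$.
\end{enumerate}
Then, for every $\tau>0$ and every initial datum,
\[
\limsup_{t\to\infty}\frac1t\log|x(t)|\le-\lambda_1\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Fix $0<\gamma<2\lambda_1$. It suffices to show that the event $\mathcal E=\{\sup_te^{\gamma t}|x(t)|^2<\infty\}$ has probability one.

\emph{Step 1: local stability.} In all cases $W(x)/\|x\|^2\to0$ as $|x|\to0$. For \eqref{heat} this follows from $\int u^4\le\pi|u|^2\|u\|^2$. Let $T$ be a stopping time. By \eqref{LU}, the process
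\[
e^{\gamma(t-T)}|x(t)|^2+\kappa\int_{t-\tau}^te^{\gamma(s+\tau-T)}W(x(s))\,ds,\qquad t\ge T,
\]
has drift $e^{\gamma(t-T)}[\gamma|x|^2-2\|x\|^2+(\kappa e^{\gamma\tau}-1)W(x)]$. The drift is nonpositive as long as $|x|$ stays below some fixed positive level. The maximal inequality for nonnegative supermartingales therefore gives $\delta>0$ such that
\begin{equation}\label{local}
\PP(\mathcal E\mid\cF_T)\ge\tfrac12\quad\text{on }\{T<\infty,\ Z(T)\le\delta\}.
\end{equation}

In case (i), $Z$ is a nonnegative supermartingale and $\int_0^\infty|x|^2dt<\infty$ a.s. Indeed, $\int_0^\infty\|x\|^2dt<\infty$ by \eqref{LU}. Since $|x|$ is bounded along almost every path, $W(x)$ is bounded by a random multiple of $\|x\|^2$. Hence $\int_0^\infty Z\,dt<\infty$. Apply \eqref{local} at the times $\inf\{t\ge j:Z(t)\le\delta\}$. L\'evy's zero-one law gives $\PP(\mathcal E)=1$.

\emph{Step 2: recurrence.} Consider (ii) or (iii) with $\kappa>1$. In case (iii), Theorem \ref{thK} applies with $e_*=e_i$, where $\alpha_i$ is maximal. Indeed, \eqref{K1} and \eqref{K3} are immediate, and
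\[
\lambda_i|x|+\tfrac12|x|^{2\beta-1}\le(C_0+|x|^{2\beta})^{1-1/(2\beta)}
\]
for large $C_0$. In case (ii) we use Theorem \ref{thH}. By Fatou's lemma, $\liminf_jZ(j\tau)<\infty$ a.s.

We shall prove the following for each $L$: from any state with $Z\le L$, the process $Z$ reaches $[0,\delta]$ with probability at least $c_L>0$. Then $\PP(\mathcal E\mid\cF_{j\tau})\ge c_L/2$ on $\{Z(j\tau)\le L\}$, and L\'evy's zero-one law completes the proof.

\emph{Step 3: reaching a neighbourhood of zero.} Let $\mathsf E=L^4(0,\pi)$ and $\beta=2$ in case (ii), and let $\mathsf E=H$ in case (iii). Fix $T$ and $L'$. Consider the solutions of $dy=Ay\,dt+G\,dB$, $y(0)=0$, where $G$ is deterministic and $\int_0^T\|G\|_2^2dt\le L'$.

These solutions are bounded in mean square in
\[
L^\infty(0,T;H)\cap L^2(0,T;V)\cap W^{1/4,2}(0,T;V^*),
\]
and this space embeds compactly in $L^2(0,T;H)$; see \cite[Lemma 2.1 and Theorem 2.1]{FG}. By interpolation, using $\|y\|_{L^4}^4\le C|y|^3\|y\|$ in case (ii), it also embeds compactly in $\mathsf Y=L^{2\beta}(0,T;\mathsf E)$. So the laws of $y$ are tight in $\mathsf Y$. Their weak limits are centred Gaussian measures, which charge every open ball about zero. Hence, for every $\eta>0$,
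\begin{equation}\label{ball}
\inf_G\PP(\|y\|_{\mathsf Y}<\eta)>0 .
\end{equation}

Now let $Z(0)\le L$, and let $T$ be a multiple of $\tau$. Write the stochastic convolution of our equation as $y=\sum_jy_j$, where $y_j$ comes from the noise on $[j\tau,(j+1)\tau]$. Subtracting $y$ and using Young's inequality gives
\[
\frac d{dt}|x-y|^2+2\lambda_1|x-y|^2+\tfrac12W(x)\le CW(y).
\]
Choose $\eta$ small in terms of $T$. If $\|y_i\|_{\mathsf Y}<\eta$ for all $i<j$, then
\begin{equation}\label{acc}
\int_0^{j\tau}\big(|x|^2+W(x)\big)dt\le C'(L+1),
\end{equation}
with $C'$ independent of $T$. These conditions are $\cF_{j\tau}$-measurable. On them, the noise coefficient defining $y_j$ satisfies $\int\|G\|_2^2\le C'(L+1)$, and it is deterministic given $\cF_{j\tau}$.

Applying \eqref{ball} successively, we find that \eqref{acc} holds with $j\tau=T$ with probability bounded below in terms of $L$ and $T$. On that event $\int_0^TZ\,dt\le C'(L+1)$. For $T>C'(L+1)/\delta$, the process $Z$ must therefore reach $[0,\delta]$.
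\end{proof}

Stability does not persist for all $\kappa$. The next theorem gives a converse, together with the exact growth rate of the dissipated energy.

\begin{theorem}\label{thU}
Assume one of the following:
\begin{enumerate}
\item[(i)] $x$ solves \eqref{heat}, and $\sigma^2>50$;
\item[(ii)] $x$ solves \eqref{rad}, $w(r)/r^\beta$ is eventually nondecreasing for some $\beta>1$, and $\kappa>(2\beta+1)^{2/(\beta-1)}$.
\end{enumerate}
Let $\tau>0$, and take the initial datum $L\psi$ with $\psi\ne0$ and $L\ge1$. Then the limit
\[
Z_\infty=\lim_{j\to\infty}\kappa^{-j}\int_{(j-1)\tau}^{j\tau}W(x(t))\,dt
\]
exists and is finite a.s., and $\PP(Z_\infty>0)\to1$ as $L\to\infty$. Almost surely on $\{Z_\infty>0\}$, we have $\sup_{(j-1)\tau\le t\le j\tau}|x(t)|\to\infty$.
\end{theorem}

\begin{proof}
In this proof constants may depend on the equation and on $\psi$, but not on $j$ or $L$. In case (i) put $\beta=2$ and $w(r)=2r^2$. In both cases $c_*=(2\beta+1)\kappa$ satisfies $c_*^2<\kappa^{\beta+1}$, and $Z(0)\ge cL^{2\beta}$.

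Let $I_j=[(j-1)\tau,j\tau]$, and write
\[
Z_j=Z(j\tau),\quad U_j=|x(j\tau)|^2,\quad \cD_j=2\int_{I_j}\|x\|^2dt,\quad N_j=2\int_{I_j}\langle x,g\,dB\rangle .
\]
By \eqref{LU},
\begin{equation}\label{GW}
Z_{j+1}=\kappa Z_j-(\kappa-1)U_j-\cD_{j+1}+N_{j+1},\qquad \E Z_j\le\kappa^jZ_0 .
\end{equation}
We show that the following sum is finite and satisfies
\begin{equation}\label{sum}
\sum_{j\ge0}\kappa^{-j}\,\E\big(U_j+\cD_{j+1}+|N_{j+1}|\big)=o(Z_0)\qquad(L\to\infty).
\end{equation}

First, for all $r,r'\ge0$,
\begin{equation}\label{young}
c_*r^\beta w(r')\le\tfrac12r^\beta w(r)+\tfrac12c_*^2\,r'^\beta w(r')+C .
\end{equation}
To see this, let $w(r)/r^\beta$ be nondecreasing on $[r_0,\infty)$. If $r\le r'$, use $c_*\ge2$. If $r_0\le r'<r$, use $w(r)\ge(r/r')^\beta w(r')$ and the arithmetic-geometric mean inequality. If $r'<r_0$, use $w(r)\to\infty$.

In case (ii) put $r(t)=|x(t)|^2$. In case (i) put $r(t)=u(t,\xi)^2$, and integrate every expression containing $r(t)$ over $\xi$ as well. Write $r_-(t)=r(t-\tau)$. It\^o's formula gives
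\[
d\,r^{\beta+1}\le(\beta+1)r^\beta[-w(r)+c_*w(r_-)]\,dt+d(\text{local martingale}).
\]
By \eqref{young}, the quantities
\[
\Phi_j=1+\E\Big[\tfrac2{\beta+1}r(j\tau)^{\beta+1}+\int_{I_j}r^\beta w(r)\,dt\Big]
\]
satisfy $\Phi_{j+1}\le c_*^2\Phi_j+C$. Using \eqref{young} once more,
\[
\Phi_j+\E\int_{I_{j+1}}r^\beta w(r_-)\,dt\le Cc_*^{2j}\Phi_0 .
\]
Also $\Phi_0\le CL^{2\beta}Z_0=o(Z_0^{\beta+1})$. H\"older's inequality gives
\begin{align*}
\E U_j&\le C(c_*^{2j}\Phi_0)^{1/(\beta+1)},\\
\E N_{j+1}^2&\le C\,\E\int_{I_{j+1}}r\,w(r_-)\,dt\le C(c_*^{2j}\Phi_0)^{1/\beta}(\kappa^jZ_0)^{1-1/\beta}.
\end{align*}
Since $c_*^2<\kappa^{\beta+1}$, the terms $U_j$ and $N_{j+1}$ satisfy \eqref{sum}.

For $\cD_j$ we use $\|x\|^2\le|x||Ax|$ and $\E\int_{I_j}|x|^2\le C(\kappa^jZ_0)^{1/\beta}$. In case (ii), It\^o's formula for $\|x\|^2$ and $\sum\lambda_i\alpha_i<\infty$ give $\E\int_{I_j}|Ax|^2\le C\kappa^jZ_0$. Hence $\E\cD_j\le C(\kappa^jZ_0)^{(\beta+1)/(2\beta)}$, which suffices.

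In case (i), the drift of $\|u\|^2$ is
\[
-2|u_{\xi\xi}|^2-6\int(u^2u_\xi^2)(t)\,d\xi+8\kappa\int(u^2u_\xi^2)(t-\tau)\,d\xi .
\]
So $\Upsilon_j=\E[\|u(j\tau)\|^2+6\int_{I_j}\int u^2u_\xi^2]$ satisfies
\[
\Upsilon_{j+1}+2\E\int_{I_{j+1}}|u_{\xi\xi}|^2dt\le\tfrac43\kappa\Upsilon_j,\qquad \Upsilon_0\le CZ_0 .
\]
Therefore $\E\cD_j\le C(4/3)^{j/2}(\kappa^jZ_0)^{3/4}$. As $\kappa>16/9$, this completes the proof of \eqref{sum}.

By \eqref{GW} and \eqref{sum}, $\kappa^{-j}Z_j$ converges a.s. to a limit $Z_\infty$ with $\E|Z_\infty-Z_0|=o(Z_0)$. Moreover $\kappa^{-j}(U_j+\cD_j)\to0$ a.s. This proves the assertions about $Z_\infty$. Finally, $\int_{I_j}W\le\tau w(\sup_{I_j}|x|^2)$ in case (ii), and $\int_{I_j}W\le\pi\cD_j\sup_{I_j}|u|^2$ in case (i). In both cases $Z_\infty>0$ forces $\sup_{I_j}|x|\to\infty$.
\end{proof}

Since $(2\beta+1)^{2/(\beta-1)}\to1$ as $\beta\to\infty$, Theorems \ref{thL}(i) and \ref{thU}(ii) give an exact criterion.

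\begin{corollary}\label{cor}
Suppose that $w(r)/r^\beta$ is eventually nondecreasing for every $\beta>1$, and let $\tau>0$. Then all solutions of \eqref{rad} tend to zero almost surely if and only if $\kappa\le1$.
\end{corollary}

\begin{example}\label{exscalar}
Consider the two scalar equations
\begin{align}
dx&=-\big[x+\tfrac12|x|^{2\beta-2}x\big]dt+\sqrt\kappa\,|x(t-\tau)|^\beta\,dB,\qquad\beta>1,\label{pow}\\
dx&=-\big[x+\tfrac12x(e^{x^2}-1)\big]dt+\sqrt\kappa\,|x(t-\tau)|\big(e^{x^2(t-\tau)}-1\big)^{1/2}dB .\label{expo}
\end{align}
Both satisfy \eqref{LU}, so the dominance condition is $\kappa\le1$ for both. For \eqref{expo} this is exactly the region of global almost sure stability. For \eqref{pow} the region contains $[0,1+\eps(\beta,1)]$ and is contained in $[0,(2\beta+1)^{2/(\beta-1)}]$, whatever the delay.
\end{example}

\begin{remark}\label{remno}
Let $\kappa>1$ in \eqref{pow}, and let $\cL$ be its diffusion operator. There are no nonnegative $U\in C^{1,2}$, $\gamma\in L^1(\R_+)$ and continuous $w_1,w_2\ge0$, with $w_1>w_2$ away from zero, such that
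\begin{equation}\label{old}
\cL U(t,x,y)\le\gamma(t)-w_1(x)+w_2(y).
\end{equation}
This is the main hypothesis of \cite[Theorem 4.1]{BMY}.

To prove the claim, replace the noise coefficient in \eqref{pow} by a constant $\varsigma>0$. Let $\cL_\varsigma$ be the space-time generator of the resulting diffusion. Its invariant law $\pi_\varsigma$ has density proportional to $\exp\{-(x^2+|x|^{2\beta}/(2\beta))/\varsigma^2\}$, and
\[
\frac{\varsigma^2}{\pi_\varsigma(|x|^{2\beta})}=1+\frac{2\pi_\varsigma(x^2)}{\pi_\varsigma(|x|^{2\beta})}.
\]
The right side tends to $\infty$ as $\varsigma\to0$ and to $1$ as $\varsigma\to\infty$. Choose $\varsigma$ for which it equals $\kappa$.

If $\cL_\varsigma U\le\gamma-w_1+M$ for a constant $M$, then It\^o's formula, $U\ge0$ and the ergodic theorem give $\pi_\varsigma(w_1)\le M$. Applying this to \eqref{old} at a point $y$ with $\kappa|y|^{2\beta}=\varsigma^2$ shows that $\pi_\varsigma(w_1)<\infty$. Since $\cL U$ is affine in $|y|^{2\beta}$, integrating \eqref{old} against $\pi_\varsigma(dy)$ gives $\cL_\varsigma U\le\gamma-w_1+\pi_\varsigma(w_2)$. Hence $\pi_\varsigma(w_1)\le\pi_\varsigma(w_2)<\infty$, a contradiction.
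\end{remark}

\begin{example}
For \eqref{heat}, and for every $\tau>0$, all solutions satisfy
\[
\limsup_{t\to\infty}t^{-1}\log|u(t)|\le-1\qquad\text{a.s.}
\]
when $\sigma^2\le2(1+\eps_0)$. When $\sigma^2>50$, with high probability for large multiples of any nonzero datum, $\int_{(j-1)\tau}^{j\tau}\int_0^\pi u^4\,d\xi\,dt$ is asymptotic to a positive random multiple of $(\sigma^2/2)^j$. The range $2(1+\eps_0)<\sigma^2\le50$ is not decided here.
\end{example}

\begin{thebibliography}{99}
\bibitem{AT} J. A. D. Appleby and W. Tai, Mean-square stability of multidimensional stochastic differential equations with delayed diffusion, arXiv:2611.41575.
\bibitem{BMY} J. Bao, X. Mao and C. Yuan, Khasminskii-type theorem and LaSalle-type theorem for stochastic evolution delay equations, arXiv:1002.3116.
\bibitem{BS} O. Butkovsky and M. Scheutzow, Invariant measures for stochastic functional differential equations, Electron. J. Probab. 22 (2017), no. 98.
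\bibitem{EGS} A. Es-Sarhir, O. van Gaans and M. Scheutzow, Invariant measures for stochastic functional differential equations with superlinear drift term, arXiv:0903.1959.
\bibitem{FG} F. Flandoli and D. Gatarek, Martingale and stationary solutions for stochastic Navier--Stokes equations, Probab. Theory Related Fields 102 (1995), 367--391.
\bibitem{KP} J.-P. Kahane and J. Peyri\`ere, Sur certaines martingales de Benoit Mandelbrot, Adv. Math. 22 (1976), 131--145.
\bibitem{KS} H. Kesten and B. P. Stigum, A limit theorem for multidimensional Galton--Watson processes, Ann. Math. Statist. 37 (1966), 1211--1223.
\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{L} H. Lacoin, New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$, Comm. Math. Phys. 294 (2010), 471--503.
\bibitem{LiMS} X. Li, X. Mao and G. Song, An explicit approximation for super-linear stochastic functional differential equations, arXiv:2208.10214.
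\bibitem{LR} W. Liu and M. R\"ockner, Stochastic Partial Differential Equations: An Introduction, Springer, 2015.
\bibitem{LMS} Q. Luo, X. Mao and Y. Shen, Generalised theory on asymptotic stability and boundedness of stochastic functional differential equations, Automatica 47 (2011), 2075--2081.
\bibitem{M99} X. Mao, LaSalle-type theorems for stochastic differential delay equations, J. Math. Anal. Appl. 236 (1999), 350--369.
\bibitem{M02} X. Mao, A note on the LaSalle-type theorems for stochastic differential delay equations, J. Math. Anal. Appl. 268 (2002), 125--142.
\bibitem{MR} X. Mao and M. J. Rassias, Khasminskii-type theorems for stochastic differential delay equations, Stoch. Anal. Appl. 23 (2005), 1045--1069.
\bibitem{MS} S.-E. A. Mohammed and M. Scheutzow, Lyapunov exponents of linear stochastic functional differential equations. Part II. Examples and case studies, Ann. Probab. 25 (1997), 1210--1240.
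\bibitem{S} M. Scheutzow, Exponential growth rate for a singular linear stochastic delay differential equation, arXiv:1201.2599.
\end{thebibliography}

\end{document}
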